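\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\textbf{A Sharp Lifetime Limit on Cooperation\\ under Nondiscriminating Moral AI}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ao and Wu (2026) show that a moral AI, which forces its user to cooperate in a one-shot Prisoner's Dilemma, erodes the preferences that create demand for it, provided that it is perfectly observed and enforced or has one limited friction. We keep their random matching and private preferences, and allow any finite menu of AIs that may force cooperation, together with an unconstrained AI and any finite signal structure. Suppose that no AI lowers its probability of forcing cooperation by more than a fraction $\eta$ when it meets the unconstrained AI. If $\eta$ is below an explicit cost--benefit ratio, then under replicator selection total cooperation over all time is finite, whichever equilibria are played. We find the best constant in this bound for every Prisoner's Dilemma. At or above the ratio, some technology sustains adoption and cooperation forever. For Ao and Wu's own technology, we determine the exact set of limiting shares of conditional cooperators for all positive probabilities of observation and enforcement, including the cases they leave open.
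\end{abstract}

\newpage

\section{Introduction}

An AI that will not defect lets its user make a credible promise. Whether people keep choosing such an AI depends on how its users fare over time. \citet{AoWu2026} study this question in a population of selfish individuals and conditional cooperators who are randomly matched to play a Prisoner's Dilemma. Their main result is that moral AI is self-liquidating. The cooperation it creates favors selfish individuals, the share of conditional cooperators falls to a cutoff, and adoption vanishes.

That result concerns one AI, perfectly observed and perfectly enforced. Ao and Wu extend it to sufficiently high observability and, separately, to sufficiently rare bypasses of the constraint. They leave open low observability, frequent bypasses, and the two frictions together. Each of their self-liquidation proofs relies on the fact that selfish individuals do not adopt moral AI, which can fail outside their parameter ranges. Their results also leave room for a better design, with audits or several grades of commitment, to avoid the erosion.

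We settle the long-run question in their three open cases and determine when a better design can help. Throughout, matching is random, preferences are private, matches cannot be refused, and an AI constrains its user only by forcing cooperation.

First, we identify the property that causes self-liquidation. Consider any finite menu that includes an unconstrained AI, with any finite signal structure. Say that \emph{discrimination is at most $\eta$} if meeting the unconstrained AI never lowers an AI's probability of forcing cooperation by more than the fraction $\eta$. Ao and Wu's AI has $\eta=0$. With the usual payoffs $T>R>P>S$, let
\[
\eta^*=\frac{\min\{T-R,\;P-S\}}{T-P}.
\]
Let $x$ be the share of conditional cooperators and $c$ the rate of cooperation. If $\eta<\eta^*$, then under replicator selection
\[
\int_0^\infty c(t)\,dt\;\le\;\Lambda(\eta)\,\ln\frac{1-x(\infty)}{1-x(0)}
\]
for an explicit constant $\Lambda(\eta)$. This holds for every selection of equilibria, even if the technology is redesigned at every date. Conditional cooperators are thus an exhaustible resource, and each unit of cooperation uses some of it up. For every Prisoner's Dilemma, neither $\Lambda(\eta)$ nor $\eta^*$ can be improved.

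Second, we return to Ao and Wu's technology with both frictions present. For all positive probabilities of observation and enforcement, the possible limits of $x$ form an interval whose endpoints we give in closed form. Their Propositions 2--4 are cases in which the interval is a point. Elsewhere new behavior appears. For example, everyone may use moral AI until a finite date at which adoption collapses.

Third, we ask how far erosion can go. There is an explicit positive share at or below which every technology has an equilibrium without erosion, and no larger share has this property. On the other hand, a constraint that is loosened at the right speed admits an equilibrium path on which conditional cooperators die out. When $T+S=R+P$, this path maximizes lifetime cooperation among all nondiscriminating technologies.

\subsection*{Literature Review}

The closest work is \citet{AoWu2026}. The preferences, the two frictions and the self-liquidation mechanism are theirs. So is the use in this setting of the argument that a selfish individual can copy a conditional cooperator's AI choice and then defect. That argument signs the fitness gap. We combine it with a second deviation, to the unconstrained AI, to bound the gap from below by a multiple of all cooperation, forced as well as voluntary.

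The model follows the indirect evolutionary approach of \citet{GuthYaari1992}. It is well known that, when preferences are unobservable, stable outcomes are Nash equilibria in material payoffs \citep{ElyYilankaya2001,OkVega2001,Dekel2007}. The qualitative disappearance of cooperation in our model agrees with this principle. Our results concern the transition: how much cooperation it can contain and where it stops. Tracking the logarithm of a population share is a standard device for replicator dynamics \citep{HofbauerSigmund1998}.

A constraint that seldom binds works as a costly signal. \citet{HoldahlWu2023} study costly labels that screen conditional cooperators, and \citet{MullerWangenheim2014} study the signaling of cooperative norms. In those papers cooperative types can survive under conditions involving inherited labels or type-specific signaling costs. Here every AI is available to both types on the same terms.

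Conditional commitments are known to support cooperation among selfish players \citep{Tennenholtz2004,Kalai2010}, and \citet{Dafoe2020} contrast them with unconditional ones. Our example for $\eta\ge\eta^*$ uses this idea. The threshold itself resembles the cost--benefit rule for indirect reciprocity in \citet{NowakSigmund1998}. The proof of Proposition~\ref{prop:floor} uses the bound behind the prosecutor example of \citet{KamenicaGentzkow2011}.

\section{The Static Model}

\subsection{Preferences and AI technologies}

Individuals from a unit mass meet in random pairs and choose $C$ or $D$. The material payoff is $R$ from mutual cooperation, $P$ from mutual defection, $T$ from defecting on a cooperator and $S$ from cooperating with a defector, where $T>R>P>S$. A share $1-x$ are selfish (type $\tau$) and maximize material payoff. A share $x\in(0,1)$ are conditional cooperators (type $\theta$), who value mutual cooperation at $R+b>T$ and other outcomes at their material payoffs. Types are private and $x$ is known. Write
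\[
g=T-R,\qquad \ell=P-S,\qquad h=T-P,\qquad K=b-g+\ell,\qquad \kappa=\ell/K\in(0,1),
\]
and let $\gamma(q)=\ell(1-q)+gq$. If the opponent cooperates with probability $q$, defection pays $P+hq$. Cooperating instead has material cost $\gamma(q)$ and changes the utility of type $\theta$ by
\[
bq-\gamma(q)=K(q-\kappa).
\]
Thus type $\theta$ is willing to cooperate if and only if $q\ge\kappa$. Note that $\gamma(\kappa)=\kappa b$ and $K(1-\kappa)=b-g$.

A \emph{technology} consists of a finite menu of AIs and a lottery for each pair of AI choices. The lottery determines whether each player is \emph{bound} or \emph{free}, and gives each a private signal from a finite set. It treats the two roles symmetrically and does not depend on types. The menu contains an unconstrained AI $A$, whose user is always free.

Matched individuals choose AIs simultaneously and at no cost. Each then learns her signal and whether she is bound. Finally they act simultaneously, and a bound player must cooperate. Signals may depend on both AI choices and on who is bound. The definition therefore covers noisy detection, audits and correlated failures. Differently labeled copies of an AI allow a round of cheap talk.

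\begin{definition}
Let $\beta(k,j)$ be the probability that a $k$-user is bound when her opponent uses $j$. A technology has \emph{discrimination at most} $\eta\in[0,1]$ if $\beta(k,A)\ge(1-\eta)\beta(k,j)$ for all $k$ and $j$. It is \emph{nondiscriminating} if this holds with $\eta=0$.
\end{definition}

Our leading example is the \emph{two-friction technology}, with menu $\{M,A\}$. Each player sees the opponent's AI with probability $\rho\in(0,1]$ and otherwise sees nothing. A user of the moral AI $M$ is free with probability $\varepsilon\in[0,1)$ and bound with probability $f=1-\varepsilon$. All these events are independent and privately observed, so the technology is nondiscriminating. We write $y$ for the share using $M$. The baseline of \citet{AoWu2026} is $(\rho,\varepsilon)=(1,0)$.

\subsection{AI-Mediated Strategic Interactions}

An \emph{equilibrium} is a Perfect Bayesian equilibrium in which individuals of the same type use the same, possibly mixed, strategy. A free player holds a belief about the opponent's type and AI, supported on the AIs that can produce her information. This belief follows from the adoption rates by Bayes' rule whenever possible, including after her own deviation. She computes all other probabilities from the technology and the strategies.

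For an equilibrium, let $F^\theta$ and $F^\tau$ be the expected material payoffs and $\Delta=F^\theta-F^\tau$. Let $c$ be the probability that a randomly drawn individual cooperates. The equilibrium is \emph{active} if $c>0$ and \emph{dormant} if $c=0$. For $0\le\eta<\eta^*=\min\{g,\ell\}/h$, define
\[
\Lambda(\eta)=\frac{1}{\min\{g,\kappa b\}}\left(1+\frac{1}{\eta^*-\eta}\right).
\]

\begin{lemma}\label{lem:gap}
If discrimination is at most $\eta<\eta^*$, every equilibrium satisfies
\[
c\le\Lambda(\eta)\,x\,(F^\tau-F^\theta).
\]
In particular, $\Delta<0$ in every active equilibrium, while $\Delta=0$ in every dormant one.
\end{lemma}
\noindent\textit{Proof:} See Appendix.
\medskip

We next determine when each kind of equilibrium exists under the two-friction technology. Let $w=f+\varepsilon\rho$ and $z^+=\max\{z,0\}$. Define four cutoffs, each equal to $+\infty$ when no listed condition for it holds:
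\begin{align*}
x_1&=\frac{f\ell}{\rho(h+fK)} &&\text{if } f\ge\kappa,\\[1mm]
x_2&=\frac{f\ell}{h\varepsilon\rho+K\left[fw+\varepsilon\rho(w-\kappa)-\rho(f-\kappa)^+\right]} &&\text{if } w\ge\kappa,\\[1mm]
x_3&=\frac1\varepsilon\max\left\{\kappa-f,\ \frac{f\kappa b}{h\rho}\right\} &&\text{if } \varepsilon>0,\ g\ge\ell,\\[1mm]
x_3&=\frac1\varepsilon\max\left\{\kappa-f,\ \frac{f\gamma(f)}{h\rho+f(\ell-g)}\right\} &&\text{if } \varepsilon>0,\ g<\ell,\\[1mm]
x_4&=\frac{f}{\varepsilon\rho}\max\left\{\frac{\kappa b}{h},\ \frac{\ell(\kappa-f)}{h(\kappa-f)+f\kappa(\ell-g)}\right\} &&\text{if } f<\kappa\le w,\ g<\ell.
\end{align*}
The square bracket in $x_2$ is positive because $w\ge\rho$. Set
\[
\underline x=\min\{\kappa,x_1,x_2,x_3,x_4\},
\qquad
\bar x=\begin{cases}\min\{1,x_1\}&\text{if } f>\kappa,\\ 1&\text{if } f\le\kappa,\end{cases}
\]
so that $0<\underline x\le\bar x$.

\begin{proposition}\label{prop:static}
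Consider the two-friction technology with any $\rho\in(0,1]$ and $\varepsilon\in[0,1)$, and let $0<x<1$.
\begin{enumerate}
\item[(1)] A dormant equilibrium exists if and only if $x\le\bar x$.
\item[(2)] An active equilibrium exists if and only if $x>x_1$ or $x\ge\min\{\kappa,x_2,x_3,x_4\}$. For $x>\underline x$, there is one with $c\ge f\min\{\underline x,\,x-\underline x\}$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

Each cutoff marks a different source of demand for $M$. Above $x_1$, a lone adopter gains because her commitment draws cooperation from nonadopters. This is the channel in Ao and Wu. From $x_2$ on, $M$ is worth using as a badge by which conditional cooperators recognize each other, even if it binds too rarely to be a credible promise. The cutoffs $x_3$ and $x_4$ come from equilibria in which selfish individuals also adopt, in order to exploit the trust placed in the badge when they are free. A free adopter of type $\theta$ who does not see the opponent's AI cooperates in the equilibria behind $x_3$ and defects in those behind $x_4$.

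\section{Evolution of preferences}

To measure cooperation over time, we tie selection to the equilibrium actually played.

\begin{definition}
An \emph{equilibrium path} consists of a locally absolutely continuous share $x(t)\in(0,1)$ and, for each $t\ge0$, a technology and one of its equilibria at $x(t)$. All quantities are measurable in $t$, and the replicator equation $\dot x=x(1-x)\Delta$ holds at almost every $t$.
\end{definition}

\begin{proposition}\label{prop:main}
Fix any payoffs with $T>R>P>S$ and $R+b>T$, and any $\eta\in[0,1]$.
\begin{enumerate}
\item[(i)] Let $\eta<\eta^*$. On every equilibrium path whose technologies have discrimination at most $\eta$, the share $x(t)$ is nonincreasing and
\begin{equation}\label{eq:budget}
\int_0^\infty c(t)\,dt\le\Lambda(\eta)\ln\frac{1-x(\infty)}{1-x(0)}<\infty .
\end{equation}
\item[(ii)] Statement (i) is false for every constant smaller than $\Lambda(\eta)$, even among paths with one fixed two-AI technology.
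\item[(iii)] Let $\eta\ge\eta^*$. Some two-AI technology with discrimination at most $\eta$ has, from every $x(0)$, an equilibrium path on which $x$ is constant, everyone uses the constrained AI, and $c$ is a positive constant.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

The intuition is as follows. When discrimination is weak, an $A$-user enjoys most of the forced cooperation of others without paying for any. Forced cooperation therefore cannot pay for itself in material terms. Either its users lose fitness, or they are compensated by voluntary cooperation, which costs its providers fitness. In both cases the loss falls on conditional cooperators. Since every bound player cooperates, \eqref{eq:budget} also limits the lifetime use of binding constraints.

For the two-friction technology we can say exactly where the process ends. We cover both equilibrium paths and the \emph{payoff-monotone dynamics} of \citet[Definition 1]{AoWu2026}. The latter are laws $\dot x=V(x)$, with $V$ continuous and $V(0)=V(1)=0$, such that at interior states $V$ is weakly (strictly) negative whenever $\Delta$ is weakly (strictly) negative in all equilibria, and likewise for positive signs.

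\begin{proposition}\label{prop:limits}
Fix the two-friction technology with any $\rho\in(0,1]$ and $\varepsilon\in[0,1)$, and let $x(0)\in(0,1)$.
\begin{enumerate}
\item[(i)] For equilibrium paths, and also for payoff-monotone dynamics, $x(t)$ converges and the set of possible limits is exactly
\[
\bigl[\min\{x(0),\underline x\},\ \min\{x(0),\bar x\}\bigr].
\]
\item[(ii)] On every equilibrium path, $\displaystyle\int_0^\infty y(t)\,dt\le\frac{\Lambda(0)}{1-\varepsilon}\ln\frac{1-x(\infty)}{1-x(0)}$.
\item[(iii)] If $f>\kappa$ and $x_1<\min\{\kappa,x_2,x_3\}$, then under either kind of dynamic $x(t)\to\min\{x(0),x_1\}$ and $y(t)\to0$. This condition holds under the hypotheses of each of Propositions 2--4 of \citet{AoWu2026}.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

By (ii), adoption exceeds any given positive level for only a finite total time. We claim pointwise convergence only in (iii), because elsewhere the selection of equilibria may produce ever shorter bursts of adoption.

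With $\varepsilon=0$ and observability too low for Ao and Wu's result, a population that starts above $\kappa$ can stop anywhere between $\kappa$ and $\min\{x(0),\frac{P-S}{\rho(R+b-S)}\}$, and nowhere else.

To see the effect of frequent bypasses, take $\rho=1$ and their illustrative values $(T,R,P,S,b)=(5,3,1,0,3)$, for which $\eta^*=1/4$ and $\Lambda(0)=10/3$. Their analysis covers $\varepsilon<1/3$. Their cutoff $\frac{1-\varepsilon}{6-2\varepsilon}$ in fact remains valid for all $\varepsilon<1/2$. For $\varepsilon>1/2$, every share between $\frac{1-\varepsilon}{2+3\varepsilon}$ and a larger initial share is a possible limit. A very weak constraint thus need not cause any erosion, but it can cause almost complete erosion.

Selfish adoption can determine the endpoint. Take $(T,R,P,S,b)=(104,103,4,0,5)$ and $\varepsilon=0.55$. For $\rho=1$, the smallest cutoff is $x_4\approx0.0288$. For $\rho=0.1$, it is $x_3\approx0.191$. In the latter case universal adoption is an equilibrium throughout $[x_3,\kappa)$, by the proof of Proposition~\ref{prop:static}. A population that plays it reaches $x_3$ in finite time, and adoption then falls from one to zero.

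\begin{remark}
The proof of Lemma~\ref{lem:gap} uses the preferences of type $\theta$ only to bound the cost of a voluntary cooperation from below by $\min\{g,\kappa b\}$. If this term in $\Lambda(\eta)$ is replaced by $\min\{g,\ell\}$, then \eqref{eq:budget} holds for any finite number of nonselfish types with arbitrary private preferences, where $x$ is their total share.
\end{remark}

\section{Robustness}

\subsection{Unavoidable erosion}

Above $\bar x$, erosion occurs in every equilibrium. One might expect a richer technology to push this threshold toward zero. It cannot.

\begin{proposition}\label{prop:floor}
Let $x^\dagger=\kappa\,\frac{P-S}{T-S}$. Every technology, whatever its discrimination, has a dormant equilibrium at every $x\le x^\dagger$. For every $z>x^\dagger$, some two-friction technology has $\bar x<z$, so that all its equilibrium paths end below $z$.
\end{proposition}
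\noindent\textit{Proof:} See Appendix.
\medskip

The threshold $x^\dagger$ is approached by a fully visible AI that binds just often enough to be trusted. In Ao and Wu's example, $x^\dagger=1/10$, compared with their baseline cutoff of $1/6$.

\subsection{A changing technology}

A fixed two-friction technology always leaves some conditional cooperators. This changes if the constraint is loosened as they become scarce.

\begin{proposition}\label{prop:changing}
Let $\rho=1$, and let the bypass probability at share $x$ be $\varepsilon(x)=\frac{\gamma(x)}{hx+\gamma(x)}$. From every $x(0)\in(0,1)$ there is an equilibrium path with $x(t)\to0$ and
\[
\int_0^\infty c(t)\,dt=\int_0^{x(0)}\frac{h+\gamma(u)}{g\,\gamma(u)\,(1-u)}\,du .
\]
If $T+S=R+P$, this equals $\frac{h+g}{g^2}\ln\frac1{1-x(0)}$, which is the maximum over all equilibrium paths from $x(0)$ with nondiscriminating technologies.
\end{proposition}
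\noindent\textit{Proof:} See Appendix.
\medskip

On this path the constraint is kept just strong enough to deter selfish adopters.

\section{Conclusion}

With random matching, private preferences and compulsory interaction, the self-liquidation of moral AI does not depend on how visible or reliable its constraint is. It arises because the constraint benefits unconstrained opponents nearly as much as anyone else. Below the threshold $\eta^*$, design affects where the population stops, but lifetime cooperation stays within the bound \eqref{eq:budget}. Lasting cooperation in this environment requires an AI that treats unconstrained opponents sufficiently differently. The right to refuse a match, which Ao and Wu also consider, is a separate route that lies outside our model.

\subsection*{Declaration of AI use}

This paper was written by an AI system. Its proofs have not been formally verified.

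\appendix
\section{Appendix}

Throughout, let $\gamma_0=\min\{g,\ell\}$ and $\gamma_1=\min\{g,\kappa b\}$. These are the minima of $\gamma$ on $[0,1]$ and $[\kappa,1]$, respectively. Let $\lambda=\gamma_0-h\eta$. For $\eta<\eta^*$ we have $\lambda>0$ and $\Lambda(\eta)=(1+h/\lambda)/\gamma_1$.

\subsection{Proof of Lemma \ref{lem:gap}}

Draw an individual at random. Let $\phi$ be the probability that she is bound and $\nu$ the probability that she is free and cooperates, so $c=\phi+\nu$. Her material payoff is $P$, plus $h$ if the opponent cooperates, minus a cost if she cooperates. The cost is $g$ against $C$ and $\ell$ against $D$. Let $E_b$ and $E_v$ be the unconditional expected costs that she incurs while bound and while free. Mean fitness is then
\[
\bar F=P+h(\phi+\nu)-E_b-E_v .
\]
Clearly $E_b\ge\gamma_0\phi$. A free player cooperates only if she is of type $\theta$ and her posterior probability of facing $C$ is at least $\kappa$. Hence $E_v\ge\gamma_1\nu$. Put $\delta=F^\tau-\bar F=x(F^\tau-F^\theta)$, and consider two deviations by type $\tau$.

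First, she can copy the AI choice of type $\theta$ and defect whenever free. Opponents then treat her as they treat type $\theta$, so she earns $F^\theta+E_v/x$. Therefore $\delta\ge E_v$.

Second, she can choose $A$ and defect. If $p_k$ is the population share using $k$, her opponent is bound with probability
\[
\sum_kp_k\beta(k,A)\ge(1-\eta)\sum_{k,j}p_kp_j\beta(k,j)=(1-\eta)\phi .
\]
Thus $F^\tau\ge P+h(1-\eta)\phi$. Subtracting $\bar F$ gives $\delta\ge\lambda\phi-h\nu+E_v$.

It follows that
\[
c=\phi+\nu\le\Bigl(1+\frac h\lambda\Bigr)\nu+\frac{\delta-E_v}{\lambda}
\le\Lambda(\eta)E_v+\frac{\delta-E_v}{\lambda}\le\Lambda(\eta)\,\delta .
\]
The last step uses $\delta\ge E_v$ and $\Lambda(\eta)\ge1/\lambda$, which holds because $\gamma_1\le g<h$. In a dormant equilibrium both types earn $P$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:static}}

Let $m$ and $n=x-m$ be the masses of type $\theta$ using $M$ and $A$. Let $s_{kj}$ be the probability that a free type-$\theta$ $k$-user cooperates after seeing $j\in\{M,A,\emptyset\}$. When $\rho=1$, the values $s_{k\emptyset}$ are irrelevant. A free type $\tau$ always defects.

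For a $k$-user, let $Q_{kj}$ be the probability that the opponent uses $j$ and cooperates:
\[
Q_{kM}=fy+\varepsilon m\,[\rho s_{Mk}+(1-\rho)s_{M\emptyset}],\qquad
Q_{kA}=n\,[\rho s_{Ak}+(1-\rho)s_{A\emptyset}].
\]
With $q_k=Q_{kM}+Q_{kA}$, we have
\begin{equation}\label{eq:diff}
q_M-q_A=\rho\,[\varepsilon m(s_{MM}-s_{MA})+n(s_{AM}-s_{AA})].
\end{equation}
After seeing $M$, $A$ or nothing, a $k$-user expects cooperation with probability $Q_{kM}/y$, $Q_{kA}/(1-y)$ or $q_k$, whenever these are defined. For type $\theta$, the option to cooperate when free is therefore worth
\[
H_k=K\bigl\{\rho(Q_{kM}-\kappa y)^++\rho(Q_{kA}-\kappa(1-y))^++(1-\rho)(q_k-\kappa)^+\bigr\}.
\]
The gains of the two types from choosing $M$ over $A$ are
\begin{equation}\label{eq:gains}
G_\tau=h(q_M-q_A)-f\gamma(q_M),\qquad G_\theta=G_\tau+fbq_M+\varepsilon H_M-H_A .
\end{equation}

\begin{lemma}\label{lem:cross}
(a) If $q_M>0$, $Q_{MM}\ge Q_{AM}$ and $Q_{MA}\ge Q_{AA}$, then $G_\theta>G_\tau$.

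(b) If $x<\kappa$, every equilibrium with $\Pr(M\mid\tau)>0$ satisfies $0<q_M-q_A\le\varepsilon\rho x$.
\end{lemma}

\begin{proof}
(a) The hypotheses give $H_A\le H_M$. Since $Q_{MM}\le y$, $Q_{MA}\le1-y$ and $q_M\le1$, we also have $H_M\le K(1-\kappa)q_M=(b-g)q_M$. Hence $G_\theta-G_\tau\ge f(bq_M-H_M)\ge fgq_M>0$.

(b) The first inequality follows from $G_\tau\ge0$. Suppose that $q_M-q_A>\varepsilon\rho x$. By \eqref{eq:diff}, $n>0$ and $s_{AM}>s_{AA}$. Thus $0<y<1$, $Q_{MA}>Q_{AA}$ and $G_\theta\le0\le G_\tau$. Part (a) then forces $Q_{MM}<Q_{AM}$, so $s_{MM}<s_{MA}$. We draw three conclusions.
\begin{itemize}
\item By \eqref{eq:diff}, $ns_{AM}>\varepsilon x$. Hence $fns_{AM}\ge ns_{AM}-\varepsilon n>\varepsilon m$.
\item Since $s_{MA}>0$, we have $n\ge Q_{MA}\ge\kappa(1-y)$. Hence $m=x-n<\kappa y$.
\item Since $s_{MM}<1$, the number $e=\kappa y-Q_{MM}$ is nonnegative.
\end{itemize}
Let $L=Q_{AM}-\kappa y$. The second and first conclusions give, respectively,
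\[
L\le fy+\varepsilon m-\kappa y\le f(1-\kappa)y,
\qquad
L+e=Q_{AM}-Q_{MM}\le\rho\varepsilon m\le fQ_{MA}.
\]
Averaging these two bounds on $L$ with weights $\kappa$ and $1-\kappa$, and using $e\ge fe$, yields
\[
L\le f(1-\kappa)(\kappa y-e+Q_{MA})=f(1-\kappa)q_M .
\]
Since $s_{AA}<1$, the middle term of $H_A$ vanishes. Moreover,
\[
(q_A-\kappa)^+\le(q_M-\kappa)^+\le f(1-\kappa)q_M+\varepsilon(q_M-\kappa)^+ .
\]
Therefore $H_A\le f(b-g)q_M+\varepsilon H_M$. By \eqref{eq:gains}, $G_\theta-G_\tau\ge fgq_M>0$, a contradiction.
\end{proof}

\noindent\textbf{Dormant equilibria.}
Dormancy means that $y=0$ and $s_{AA}=(1-\rho)s_{A\emptyset}=0$. These actions are then optimal, $q_A=H_A=0$ and $q_M=\rho xs_{AM}$. Hence
\[
G_\tau\le G_\theta=(h+fK)q_M-f\ell+\varepsilon K(q_M-\kappa)^+ .
\]
If $f>\kappa$, every belief forces $s_{AM}=1$. Since $f\ell/(h+fK)<\kappa$, we then have $G_\theta\le0$ if and only if $x\le x_1$. If $f\le\kappa$, the belief that an $M$-user is selfish supports $s_{AM}=0$, and $G_\theta=-f\ell<0$. In both cases we complete the profile with this belief and with best responses $s_{Mj}$, which do not affect the gains. This proves (1).

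\medskip
\noindent\textbf{The cutoffs $x_3$ and $x_4$.}
Define the affine function $\Gamma(q)=h\varepsilon\rho x-f\gamma(q)$. It is increasing if $g<\ell$ and nonincreasing otherwise. Let
\[
I_H=[\kappa,\ f+\varepsilon x],\qquad I_L=[wx,\ \min\{\kappa,\hat q\}],
\]
where $\hat q=\kappa\varepsilon\rho x/(\kappa-f)$ if $f<\kappa$, and $\hat q=\infty$ otherwise. The interval $I_H$ may be empty. The interval $I_L$ is nonempty when $x<\kappa\le w$. Evaluating $\Gamma$ at the relevant endpoint gives
\begin{align}
x\ge x_3&\iff \Gamma(q)\ge0\text{ for some }q\in I_H,\label{eq:x3}\\
x\ge x_4&\iff g<\ell,\ \ f<\kappa\le w\ \text{ and }\ \Gamma(\min\{\kappa,\hat q\})\ge0.\label{eq:x4}
\end{align}

\medskip
\noindent\textbf{Necessity in (2).}
Take an active equilibrium with $x<\kappa$.

Suppose first that $\Pr(M\mid\tau)=0$, so $y=m$. Then $q_k\le x<\kappa$ and $Q_{kA}\le n<\kappa(1-y)$. A free player therefore defects unless she sees $M$, and activity requires $m>0$. Put $u=f+\varepsilon\rho s_{MM}\le w$. Then $Q_{MM}=mu$, $Q_{AM}=mf$, $Q_{MA}=n\rho s_{AM}$ and $Q_{AA}=0$, so
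\begin{equation}\label{eq:sep}
\begin{split}
G_\theta={}&n\rho s_{AM}(h+fK)-f\ell\\
&+m\Bigl\{h(u-f)+K\bigl[fu+\varepsilon\rho(u-\kappa)^+-\rho(f-\kappa)^+\bigr]\Bigr\}.
\end{split}
\end{equation}
If $w<\kappa$, then $s_{MM}=s_{AM}=0$ and $G_\theta=fK(mf-\kappa)<0$, contradicting $m>0$. So $w\ge\kappa$. Expression \eqref{eq:sep} is nondecreasing in $u$ and $s_{AM}$, and $s_{AM}=0$ if $f<\kappa$. With $1/\infty=0$, we obtain
\begin{equation}\label{eq:linear}
G_\theta\le f\ell\left(\frac n{x_1}+\frac m{x_2}-1\right).
\end{equation}
Since $G_\theta\ge0$ and $m>0$, either $x>x_1$ or $x\ge x_2$.

Suppose next that $\Pr(M\mid\tau)>0$. By Lemma~\ref{lem:cross}(b), $\varepsilon>0$, $q_M>q_A$ and $\Gamma(q_M)\ge G_\tau\ge0$. Because $y-m\le1-x$,
\begin{equation}\label{eq:top}
q_M\le fy+\varepsilon m+n\le f+\varepsilon x .
\end{equation}
If $q_M\ge\kappa$, then $q_M\in I_H$, and $x\ge x_3$ by \eqref{eq:x3}. Assume instead that $q_M<\kappa$, so a free player who sees nothing defects. By \eqref{eq:diff}, $s_{kM}>0$ for some $k$, which requires
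\begin{equation}\label{eq:trust}
\kappa y\le Q_{kM}\le fy+\varepsilon\rho m .
\end{equation}
As $m\le y$, this gives $w\ge\kappa$. There are three cases.
\begin{itemize}
\item If $g\ge\ell$, then $\Gamma(q_M)\ge0$ gives $x\ge f\ell/(h\varepsilon\rho)>x_2$.
\item If $g<\ell$ and $f+\varepsilon x\ge\kappa$, then $\kappa\in I_H$ and $\Gamma(\kappa)\ge0$. So $x\ge x_3$.
\item If $g<\ell$ and $f+\varepsilon x<\kappa$, then $f<\kappa$, and \eqref{eq:trust} gives $y\le\varepsilon\rho x/(\kappa-f)<1$. By \eqref{eq:top} and \eqref{eq:trust}, $n<\kappa(1-y)$. Hence $s_{MA}=s_{AA}=0$ and $q_A=fy$. Lemma~\ref{lem:cross}(b) now gives $q_M\le fy+\varepsilon\rho x\le\hat q$. So $\Gamma(\min\{\kappa,\hat q\})\ge0$, and $x\ge x_4$ by \eqref{eq:x4}.
\end{itemize}

\medskip
\noindent\textbf{Sufficiency in (2).}
If $x\ge\kappa$, let everyone use $A$, let type $\theta$ always cooperate, and let beliefs about types equal the prior. Then $q_M=q_A=x$ and $G_\tau<0=G_\theta$. This is an equilibrium with $c=x$. For $x<\kappa$ we use two families of profiles.

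\emph{Family I}, for $w\ge\kappa$. Let $y=m\in(0,x]$ and $s_{MM}=1$. Let $s_{AM}=1$ if $f\ge\kappa$, and set all remaining $s_{kj}$ to zero. By the calculations before \eqref{eq:sep}, these actions are optimal and \eqref{eq:linear} holds with equality. Lemma~\ref{lem:cross}(a) gives $G_\tau<G_\theta$, so the profile is an equilibrium whenever $G_\theta=0$. At $m=x$ we have $G_\theta=f\ell(x/x_2-1)$ and $G_\tau=\Gamma(wx)$.

\emph{Family II.} Let $m=x$, $y\in[x,1]$, $s_{MM}=1$ and $s_{MA}=s_{AA}=0$, with $A$-users believed to be selfish. Let $s_{AM}$ and $s_{A\emptyset}$ be best responses; they affect no one else because $n=0$.
\begin{itemize}
\item With $s_{M\emptyset}=1$, we have $q_M=fy+\varepsilon x$. The actions are optimal if $q_M\ge\kappa$. Every $q_M\in I_H$ arises in this way.
\item With $s_{M\emptyset}=0$, we have $q_M=fy+\varepsilon\rho x$. The actions are optimal if $\kappa y\le q_M\le\kappa$. Every $q_M\in I_L$ arises in this way: $q_M\ge wx$ gives $y\ge x$, $q_M\le\hat q$ gives $\kappa y\le q_M$, and $q_M\le\kappa$ then gives $y\le1$.
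\end{itemize}
In both cases $G_\theta>G_\tau=\Gamma(q_M)$, by \eqref{eq:diff} and Lemma~\ref{lem:cross}(a). The profile is therefore an equilibrium if $\Gamma(q_M)=0$, or if $y=1$ and $\Gamma(q_M)\ge0$.

Now apply the first of the following cases that holds.
\begin{enumerate}
\item $x\ge x_3$. If $\Gamma(f+\varepsilon x)\ge0$, as is always true here when $g<\ell$, use Family II with $y=1$ and $s_{M\emptyset}=1$. Otherwise $\Gamma$ has a zero in $I_H$ by \eqref{eq:x3}.
\item $x\ge x_2$ and $f<\kappa$. Use Family I with $m=x_2$.
\item $x\ge x_2$ and $f\ge\kappa$. If $\Gamma(wx)\le0$, Family I with $m=x$ has $G_\tau\le0\le G_\theta$ and is an equilibrium. Otherwise, $\kappa\in I_H$ and $x<x_3$ give $\Gamma(\kappa)<0$, so $\Gamma$ has a zero in $I_L=[wx,\kappa]$.
\item $x_4\le x<x_2$. Family I at $m=x$ shows that $\Gamma(wx)<f\ell(x/x_2-1)<0$. By \eqref{eq:x4}, $\Gamma$ has a zero in $I_L$.
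\item $x_1<x<x_2$. Use Family I with the $m\in(0,x)$ that solves $n/x_1+m/x_2=1$. Here $n\le x_1$, and $\underline x=x_1$ because the earlier cases fail.
\end{enumerate}
In every case $m\ge\min\{\underline x,x-\underline x\}$ and $c\ge fm>0$. This proves (2). \hfill$\square$

\subsection{Proof of Proposition \ref{prop:main}}

(i) By Lemma~\ref{lem:gap}, at almost every $t$,
\begin{equation}\label{eq:log}
\frac{d}{dt}\ln(1-x)=-x\Delta\ge\frac{c}{\Lambda(\eta)}\ge0 .
\end{equation}
Integrating gives the claim.

For (ii) and (iii), choose $r\ge0$ and $\phi>0$ with $\phi\le\kappa(1-r-\phi)$, and define a technology on $\{M,A\}$ as follows. When both players use $M$, with probability $r$ both are free and both receive the signal ``go''. Each is bound on an event of probability $\phi$ that is disjoint from ``go''. The two binding events coincide if $g<\ell$ and are disjoint if $g\ge\ell$. Against $A$, an $M$-user is bound with probability $(1-\eta)\phi$. There are no other signals. Discrimination is at most $\eta$.

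Let everyone choose $M$, and let free players defect unless they receive ``go''. This defection is optimal, since the opponent then cooperates with probability at most $\phi/(1-r-\phi)\le\kappa$. The same bound applies to a player who deviates to $A$. Forced cooperation between $M$-users costs exactly $\gamma_0$. If the opponent cooperates with probability $p$ after ``go'', type $\tau$ gains
\begin{equation}\label{eq:pool}
hrp-\lambda\phi
\end{equation}
from choosing $M$ over $A$. Type $\theta$ gains at least as much, because she obtains the same payoff from $A$ and weakly more from $M$.

(iii) Here $\lambda\le0$. Take $r=0$. Then \eqref{eq:pool} is nonnegative, so the profile is an equilibrium at every $x$. The types behave identically, so $\Delta=0$ and $c=\phi>0$.

(ii) If $g\ge\ell$, let $z=\kappa$. If $g<\ell$, take any $z\in[\kappa,1)$. Set $\phi=hrz/\lambda$ with $r>0$ small, and let $x\ge z$. After ``go'', let type $\theta$ cooperate with probability $\kappa/x$ if $g\ge\ell$, so that $p=\kappa$, and with probability one if $g<\ell$, so that $p=x$. These actions are optimal, and \eqref{eq:pool} equals $hr(p-z)\ge0$. We thus have an equilibrium with $c=\phi+rp$ and $-x\Delta=rp\gamma(p)$. Hence
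\[
\frac{c}{-x\Delta}=\frac{1+hz/(\lambda p)}{\gamma(p)} .
\]
If $g\ge\ell$, this ratio equals $\Lambda(\eta)$. If $g<\ell$, it is at least $(1+hz/\lambda)/\gamma(z)$, which tends to $\Lambda(\eta)$ as $z\to1$.

Start from $x(0)\in(z,1)$ and play this equilibrium until $x$ reaches $z$, which takes finite time. Afterwards let everyone choose $A$ and defect whenever free. This is a dormant equilibrium, because an $A$-user cannot detect a deviation. Integrating the identity in \eqref{eq:log} along this path shows that no constant below $\Lambda(\eta)$ is valid. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:limits}}

Strategies and beliefs lie in a compact set. Optimality, and Bayes' rule with denominators cleared, are closed conditions. Hence the equilibrium correspondence has a closed graph on $(0,1)$. By Proposition~\ref{prop:static}, its values are nonempty.

(i) Consider first an equilibrium path. The share is nonincreasing, and $\Delta=0$ whenever $x<\underline x$. Hence $\min\{x(0),\underline x\}\le x(\infty)\le x(0)$. If $x(\infty)>\bar x$, every equilibrium on $[x(\infty),x(0)]$ is active. By compactness $c$ is then bounded away from zero, contradicting \eqref{eq:budget}.

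Conversely, let $z$ lie in the stated interval. If $z=x(0)$, then $x(0)\le\bar x$, and a dormant equilibrium can be played forever. Otherwise $\underline x\le z\le\bar x$ and $z<x(0)$. On $(\underline x,1)$, the equilibria with $c\ge f\min\{\underline x,x-\underline x\}$ form a correspondence with closed graph and nonempty compact values. It therefore has a Borel selection. Let $v(x)=-x(1-x)\Delta$ under this selection. The function $v$ is bounded, and by Lemma~\ref{lem:gap} it is bounded away from zero on compact subsets of $(\underline x,1)$. Thus
\[
t(x)=\int_x^{x(0)}\frac{du}{v(u)}
\]
is strictly decreasing and locally bi-Lipschitz on $(z,x(0)]$. Its inverse solves $\dot x=-v(x)$ almost everywhere and decreases to $z$. If it reaches $z$ in finite time, play a dormant equilibrium from then on.

Now consider payoff-monotone dynamics. By Lemma~\ref{lem:gap} and Proposition~\ref{prop:static}, a continuous $V$ with $V(0)=V(1)=0$ is payoff monotone exactly when $V\le0$ everywhere, $V=0$ on $[0,\underline x]$, and $V<0$ on $(\bar x,1)$. Every trajectory is then nonincreasing, does not move below $\underline x$, and converges to a zero of $V$. Its limit therefore lies in the stated interval. For $z\in[\underline x,\bar x]$, the law $V(x)=-(1-x)(x-z)^+$ is payoff monotone and gives the limit $\min\{x(0),z\}$.

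(ii) This follows from \eqref{eq:budget} and $c\ge fy$.

(iii) Here $x_4=\infty$ and $\underline x=\bar x=x_1$, so (i) gives the limit of $x$. By Proposition~\ref{prop:static}(2), every equilibrium at this limit is dormant and so has $y=0$. The closed graph gives $y(t)\to0$.

It remains to check the cases of \citet{AoWu2026}. Their Propositions 2 and 3 have $\varepsilon=0$ and $\rho>K/(h+K)$. Then $x_1<\kappa$, $x_2=\kappa/[1-\rho(1-\kappa)]>\kappa$ and $x_3=\infty$. Their Proposition 4 has $\rho=1$, and its three restrictions read
\[
f>\kappa,\qquad f(h+K-\ell)>\varepsilon K,\qquad fg>\varepsilon h .
\]
Here $x_1=f\ell/(h+fK)<\kappa$ and $x_2=f\ell/[\varepsilon(h+K)+f\ell]$, so the second restriction gives $x_1<x_2$. For $x\le\kappa$ and $q\in I_H$, the third gives $\Gamma(q)\le\kappa(\varepsilon h-fg)<0$. Hence $x_3>\kappa$ by \eqref{eq:x3}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:floor}}

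Note that $x^\dagger=\kappa\ell/(h+\ell)<\kappa$. Let $x\le x^\dagger$ and let everyone choose $A$. An $A$-user defects after any signal that can occur against $A$. After any other signal, she believes that the opponent is selfish. Among the AIs that can produce the signal, she believes that he uses one that minimizes his conditional probability of being bound. Type $\theta$ cooperates if and only if this minimum exceeds $\kappa$. Let $\Sigma$ be the set of signals after which she does so.

Consider a free user of $k\ne A$. If her information is compatible with facing $A$, she expects cooperation with probability at most $x<\kappa$, because the lottery is independent of the opponent's type. She therefore defects. At any other information set, let her believe that the opponent is selfish and uses some compatible AI, and let her best respond. All actions are now optimal.

Suppose that a player deviates to $k$. Let $p$ be the probability that her opponent's signal lies in $\Sigma$, and let $p_1$ be the probability that, in addition, she is bound. The definition of $\Sigma$ gives $\kappa p\le p_1\le\beta(k,A)$. The gain of type $\theta$ is
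\[
hxp+Kxp_1-\ell\,\beta(k,A)\le\beta(k,A)\left[\frac{x(h+\ell)}{\kappa}-\ell\right]\le0,
\]
and the gain of type $\tau$ is no larger. The profile is a dormant equilibrium.

Finally, for $\rho=1$ and $f\downarrow\kappa$, we have $\bar x=f\ell/(h+fK)\to x^\dagger$. Proposition~\ref{prop:limits}(i) completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:changing}}

Let type $\theta$ choose $M$ and type $\tau$ choose $A$. Set $s_{MM}=1$ and $s_{MA}=s_{AA}=0$, and let $s_{AM}$ be a best response. These actions are optimal, with $q_M=x$ and $q_A=fx$. The choice of $\varepsilon(x)$ gives $G_\tau=h\varepsilon x-f\gamma(x)=0$, and Lemma~\ref{lem:cross}(a) gives $G_\theta>0$. The profile is therefore an equilibrium at every $x\in(0,1)$.

Since $G_\tau=0$, the payoff $F^\tau$ equals that of a selfish $M$-user. Type $\theta$ differs from such a user only by paying $g$ when she is free and meets $M$. Hence $\Delta=-g\varepsilon x$, and
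\[
\dot x=-g\,\varepsilon(x)\,x^2(1-x),\qquad
c=fx+\varepsilon x^2=\varepsilon(x)\,x^2\,\frac{h+\gamma(x)}{\gamma(x)} .
\]
The right side of the first equation is smooth on $[0,1]$, negative on $(0,1)$ and zero at $0$. So $x(t)$ stays positive and tends to zero. Changing variables from $t$ to $x$ gives the stated integral.

If $T+S=R+P$, then $\gamma\equiv g$ and $\Lambda(0)=(h+g)/g^2$. The integral equals $\Lambda(0)\ln\frac1{1-x(0)}$, which is the largest value allowed by \eqref{eq:budget}. \hfill$\square$

\end{document}
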